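\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\newcommand{\Risk}{\mathfrak R}
\newcommand{\neff}{n_{\mathrm{eff}}}
\newcommand{\En}{\mathcal E}
\newcommand{\Lag}{\mathcal L}
\newcommand{\stmt}[1]{\medskip\noindent\textbf{#1}}

\title{Cox Regression with Hidden Risk Sets\\ under Partial Event Adjudication\\[0.5em]
\large Minimax Rates, Effective Sample Size, and Validation Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Augmented Cox regression corrects uncertain failure indicators when the risk sets are observed. In many adjudication studies they are not: a subject has up to $K$ candidate events, failure is the first true one, and only some candidates are reviewed. We determine how accurately the Cox coefficient can then be estimated. Each candidate of subject $i$ is reviewed independently with known probability $\pi_i$, the true labels may be arbitrarily dependent within a subject, and the Cox model satisfies standard boundedness conditions. An estimator built from a convex program is minimax up to a constant factor for every sample size $n$, every $K$, and every such design. When the $\pi_i$ are bounded away from zero, an explicit effective sample size gives the minimax error up to the square root of a logarithm. For a common probability $\pi<1/2$ and $K\le\log n/\log\{(1-\pi)/\pi\}$, the error has exact order $n^{-1/2}\{4\pi(1-\pi)\}^{-K/2}$. If $K\to\infty$, a fixed common probability permits root-$n$ estimation exactly when $\pi\ge1/2$. Below this threshold, with $K\ge\log^2(n+1)$, reviewing $n_1\ge1$ of the subjects completely gives an effective sample size of $n^{\theta}n_1^{1-\theta}$, $\theta=\pi/(1-\pi)$, apart from a logarithmic factor that we identify. The combined design can therefore converge polynomially faster than either of its parts.
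\end{abstract}

\section{Introduction}

A clinical endpoint is often the time to a first confirmed event. Trial investigators or health-record systems report several suspected events for one subject, and expert review decides which of them are real. When review is incomplete, an unreviewed report leaves open both whether the subject failed at that time and whether the subject belongs to any later risk set.

Hait (2026) studies the case in which the only uncertain label sits at the end of follow-up. The risk sets are then observed, the Cox score is linear in the missing label, and an augmented pseudo-event gives root-$n$ estimation at any positive validation fraction. That paper identifies latent risk sets, and sequences of uncertain events, as problems requiring new theory.

We treat these problems for review carried out at the level of the candidate event. The at-risk indicator is now a product of hidden labels, and the validation design can affect the rate of convergence as well as the variance. The question is how much a given amount and allocation of review is worth when no model links the labels of one subject.

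\subsection{Prior work on incomplete adjudication and erased labels}

Cook and Kosorok (2004) formulated time-to-first-event analysis with incomplete adjudication and weighted reported events by estimated confirmation probabilities; see also Snapinn (1998). Augmented estimation with one missing indicator per subject goes back to Robins, Rotnitzky and Zhao (1994) and, for the Cox model, Liu and Wang (2010). Raking and imputation methods for error-prone event times (Giganti et al., 2020; Oh et al., 2021) use a subsample whose true outcomes are completely known. We know of no minimax theory for Cox regression under candidate-level review.

The closest mathematical work concerns lossy population recovery: estimating the probability of the zero vector in $\{0,1\}^K$ when each coordinate is seen with probability $\pi$ (Dvir et al., 2012; Moitra and Saks, 2013). Dvir et al.\ observed that an unbiased estimator is bounded when $\pi\ge1/2$, a phenomenon related to Good and Toulmin (1956). Polyanskiy, Suresh and Wu (2017) showed that for $\pi<1/2$ the minimax error lies between the orders $n^{-\theta/2}/\log n$ and $n^{-\theta/2}$, where $\theta=\pi/(1-\pi)$. Their result is for a common $\pi$, and their lower bound requires $K$ to be of order at least $n$, up to logarithms. De, O'Donnell and Servedio (2017) obtained related bounds. The duality between linear estimators and two-point lower bounds is due to Donoho and Liu (1991), Juditsky and Nemirovski (2009), and Polyanskiy and Wu (2019).

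\subsection{Contribution and novelty boundary}

We make three contributions, all under the conditions of Section 2. First, we reduce Cox regression with hidden risk sets, in both directions and without logarithmic loss, to a finite convex program (Theorem 1). Second, we evaluate that program, up to the square root of a logarithm, for every $K$ and all review probabilities bounded away from zero (Theorem 2). This is the main result. It rests on an inequality for signed measures that holds simultaneously at all review probabilities (Proposition 2). Third, we find exact orders when candidates are few or many (Theorems 3 and 4), and deduce that complete and partial review combine through a geometric mean (Corollary 3).

The value $1/2$, the exponent $\theta$ for a common probability and very large $K$, and the convex duality argument come from the work cited above. The spectral decomposition of the beta-binomial model is also classical (Diaconis, Khare and Saloff-Coste, 2008); Lee and Kennedy (2026) use a version of it to estimate mixing densities. To our knowledge, the formula for general $K$ and the treatment of unequal probabilities are new even for population recovery.

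Section 2 gives the model and Section 3 the estimator. Section 4 contains the minimax theory and Section 5 its consequences for design. Sections 6 and 7 discuss extensions and limitations. All proofs are in Appendix A.

\section{Statistical framework}

\subsection{Full-data survival process}

A subject has covariates $X\in[-1,1]^d$, an end of follow-up $C\le1$, and at most $K$ candidate events at times $t_1<t_2<\cdots$ in $(0,C]$. These variables and any auxiliary information, such as error-prone labels, form the phase-I record $V$. Candidate $k$ has a true label $\Delta_k\in\{0,1\}$. We fill unused positions with $t_k=\infty$ and $\Delta_k=0$, so that $\Delta\in\{0,1\}^K$. With $\min\emptyset=\infty$, put
\[
T=\min\{t_k:\Delta_k=1\},\quad U=T\wedge C,\quad N(t)=I(T\le t),\quad Y(t)=I(U\ge t).
\]
The setting of Hait (2026) is $K=1$ and $t_1=C$.

Let $F(t)=EN(t)$ and $s^{(k)}(t,\beta)=E\{Y(t)e^{\beta^\top X}X^{\otimes k}\}$. Define $\bar X=s^{(1)}/s^{(0)}$, $v=s^{(2)}/s^{(0)}-\bar X^{\otimes2}$, and $I_0=\int_0^1v(t,\beta_0)\,dF(t)$. Fix $C_0\ge200$. The model $\mathcal P_K$ consists of the laws satisfying the following conditions.

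\begin{itemize}
\item (A1) The full data $(V_i,\Delta_i)$, $i=1,\dots,n$, are i.i.d.
\item (A2) $E\{N(t)\mid X\}=\int_0^tE\{Y(u)\mid X\}e^{\beta_0^\top X}\lambda_0(u)\,du$ for $t\le1$.
\item (A3) $\|\beta_0\|\le1$, $\lambda_0\le C_0$, $\Pr(U\ge1)\ge1/C_0$, and all eigenvalues of $I_0$ are at least $1/C_0$.
\end{itemize}
Condition (A2) holds under the Cox (1972) model with conditionally independent censoring.

\subsection{Candidate-level validation}

The review indicators $R_{ik}\sim\mathrm{Bernoulli}(\pi_i)$, $k\le K$, are independent of one another and of the full data. The probabilities $\pi_1,\dots,\pi_n$ are known. Indicators for unused positions are drawn at no cost. We observe $V_i$, $R_i$, and the labels with $R_{ik}=1$. Thus $\pi_i=1$ means complete review of subject $i$. Section 6 treats probabilities that depend on the data.

\subsection{Target estimand and scope}

The target is the full-data coefficient $\beta_0$, and the criterion is
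\[
\Risk=\inf_{\widehat\beta}\sup_{\mathcal P_K}E\|\widehat\beta-\beta_0\|.
\]
Beyond (A1)--(A3), the law of $\Delta$ given $V$ is unrestricted. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $d$, $C_0$ and, where it appears, a fixed $\varepsilon\in(0,1/2)$. They never depend on $n$ or $K$.

\section{Cox estimation with pseudo-at-risk processes}

\subsection{Products of augmented pseudo-events}

For a constant bridge $p$, the augmented pseudo-event is $D_{ik}=p+R_{ik}(\Delta_{ik}-p)/\pi_i$. Given the labels, $\prod_k(1-D_{ik})$ has mean $I(\Delta_i=0)$. With $\rho_i=(1-\pi_i)/\pi_i$, one factor has second moment
\begin{equation}\label{eq:moments}
1+\rho_ip^2\quad\text{if }\Delta_{ik}=0,\qquad \rho_i(1-p)^2\quad\text{if }\Delta_{ik}=1.
\end{equation}
If $\pi_i\ge1/2$ and $p=0$, both values are at most one. If $\pi_i<1/2$ and $p=(1-2\pi_i)/(2-2\pi_i)$, both equal $1/\{4\pi_i(1-\pi_i)\}$. In the second case the variance of the product grows exponentially in $K$, so we also need weights that accept some bias.

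\subsection{General weights and the sample score}

For $z\in\{0,1\}^K$, let $z^{R}$ be $z$ with its unreviewed coordinates replaced by a question mark. For functions $\psi_i:\{0,1,?\}^K\to\mathbb R$, define
\begin{equation}\label{eq:program}
r(\psi)^2=\max_z\Big\{\sum_{i=1}^nE\psi_i(z^{R_i})-I(z=0)\Big\}^2+\max_z\sum_{i=1}^nE\psi_i(z^{R_i})^2,
\qquad r_*=\min_\psi r(\psi).
\end{equation}
This convex program involves only the design. By symmetry, $\psi_i$ may be taken to depend only on $\pi_i$ and the numbers of reviewed and confirmed positions, leaving $O(K^2)$ unknowns for each distinct probability.

Cauchy--Schwarz at $z=0$ and the choice $\psi=0$ give $(n+1)^{-1/2}\le r_*\le1$. Averaging the products of Section 3.1 and using \eqref{eq:moments} gives
\begin{equation}\label{eq:product}
r_*^2\le\frac1{\#\{i:\pi_i\ge1/2\}},\qquad
r_*^2\le\frac1{n\{4\pi(1-\pi)\}^K}\quad\text{if }\pi_i\equiv\pi<\tfrac12 .
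\end{equation}

Let $\Delta_i(t)$ have coordinates $\Delta_{ik}I(t_{ik}\le t)$, so that $T_i>t$ exactly when $\Delta_i(t)=0$. The observable process $Z_i(t)=\psi_i(\Delta_i(t)^{R_i})$ takes the place of $I(T_i>t)/n$. Set
\[
\widehat F(t)=1-\sum_iZ_i(t),\qquad
\widehat S^{(k)}(t,\beta)=\sum_iI(C_i\ge t)Z_i(t)e^{\beta^\top X_i}X_i^{\otimes k},
\]
and $\widehat X=\widehat S^{(1)}/\max(\widehat S^{(0)},e^{-\sqrt d}/C_0)$. With $L=\lceil1/r(\psi)\rceil$ and $\tau_j=j/L$, the score is
\[
U_n(\beta)=\sum_iX_i\{n^{-1}-Z_i(1)\}-\sum_{j=1}^L\widehat X(\tau_j,\beta)\{\widehat F(\tau_j)-\widehat F(\tau_{j-1})\}.
\]
The grid is used because $\widehat F$ can have large total variation. The estimator $\widehat\beta_\psi$ minimizes $\|U_n(\beta)\|$ over $\|\beta\|\le1$.

\stmt{Proposition 1 (Risk of the estimator).} If $r(\psi)\le1$, then $\sup_{\mathcal P_K}E\|\widehat\beta_\psi-\beta_0\|\lesssim r(\psi)$.

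\section{Minimax theory}

\stmt{Theorem 1 (Rate optimality for every design).} For all $n,K\ge1$ and $\pi_1,\dots,\pi_n\in[0,1]$, we have $\Risk\asymp r_*$. Hence $\widehat\beta_\psi$, with $\psi$ solving \eqref{eq:program}, is minimax up to a constant factor.

\subsection{The effective sample size}

Consider a random walk whose steps equal $1$ and $-1$ with probability $\pi/4$ each, and $0$ otherwise. Its large-deviation rate function is
\[
J_\pi(\mu)=\sup_{t\in\mathbb R}\big[\mu t-\log\{1+\pi\sinh^2(t/2)\}\big],\qquad0\le\mu\le1.
\]
For $\mu<1$ the supremum is attained at $t=J_\pi'(\mu)$, where
\begin{equation}\label{eq:tilt}
J_\pi'(\mu)=\log\frac{c_\pi\mu+(c_\pi^2\mu^2+1-\mu^2)^{1/2}}{1-\mu},\qquad c_\pi=\frac{2-\pi}{\pi}.
\end{equation}
In particular, $J_1(\mu)=(1+\mu)\log(1+\mu)+(1-\mu)\log(1-\mu)\ge\mu^2$. Put $\pi_0=1$ and define
\[
\Gamma_\pi=2J_1-J_\pi,\qquad D_K(\mu)=\sum_{i=0}^ne^{K\Gamma_{\pi_i}(\mu)},\qquad\neff=\min_{0\le\mu\le1}D_K(\mu).
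\]
Then $1\le\neff\le n+1$, and $\neff=n+1$ under complete review.

\stmt{Theorem 2 (Effective sample size).} For all $n,K\ge1$ and $\pi_1,\dots,\pi_n\in[\varepsilon,1]$,
\begin{equation}\label{eq:main}
\frac1{\sqrt{\neff\log(e\,\neff)}}\ \le\ \max_{0\le\mu\le1}\frac1{\sqrt{(1+K\mu^2)D_K(\mu)}}\ \lesssim\ \Risk\ \lesssim\ \frac1{\sqrt{\neff}}.
\end{equation}
Moreover, $r_*\le\neff^{-1/2}$.

\medskip
The index $\mu$ describes a perturbation of the label distribution that cannot be detected in fewer than about $K\mu$ labels of one subject. Each subject contributes $e^{K\Gamma_{\pi_i}(\mu)}$ units of information against that perturbation. These contributions are added before the worst $\mu$ is chosen. Subjects reviewed at different intensities can therefore compensate for one another's weaknesses.

The upper bound comes from the following inequality. For a signed measure $\xi$ on $\{0,1\}^K$, let $\xi_A$ be its marginal on the coordinates in $A$, and let $\|\cdot\|_1$ be the sum of absolute masses. Write $E_\pi$ for expectation over a set $A$ that contains each coordinate independently with probability $\pi$.

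\stmt{Proposition 2 (Simultaneous erasure inequality).} For every signed measure $\xi$ on $\{0,1\}^K$ there is a single $\mu\in[0,1]$ such that
\[
E_\pi\|\xi_A\|_1^2\ \ge\ \xi(0)^2e^{K\Gamma_\pi(\mu)}\qquad\text{for all }\pi\in(0,1].
\]

\stmt{Corollary 1 (Logarithmically many candidates).} Fix $\pi\in(0,1]$, let $\pi_i\equiv\pi$, and suppose $K/\log n\to\kappa\in(0,\infty)$. Then
\[
\Risk=n^{-\alpha/2+o(1)},\qquad\alpha=\min_{0\le\mu\le1}\max\{\kappa J_1(\mu),\,1+\kappa\Gamma_\pi(\mu)\}.
\]

\subsection{Exact orders with few and with many candidates}

\stmt{Theorem 3 (Few candidates).} If $\pi_i\equiv\pi\in(0,1/2)$ and $\{(1-\pi)/\pi\}^K\le n$, then
\[
\Risk\asymp n^{-1/2}\{4\pi(1-\pi)\}^{-K/2}.
\]
Products of pseudo-events with bridge $p=(1-2\pi)/(2-2\pi)$ attain this order.

\stmt{Theorem 4 (Many candidates).} Suppose $K\ge\log^2(n+1)$, and suppose $\pi_i\ge\varepsilon$ and $|\pi_i-1/2|\ge\varepsilon$ for all $i$. Let $x_*$ minimize $D(x)=\sum_{i=0}^ne^{(2-1/\pi_i)x}$ over $x\ge0$. Then
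\[
\Risk\asymp\{(1+x_*)D(x_*)\}^{-1/2}.
\]
This order is attained by explicit weights that depend only on the number of confirmed events.

\medskip
Neither end of \eqref{eq:main} can be improved in general. The upper end is attained under complete review. By Theorem 4, the lower end is attained when $\pi_i\equiv\pi<1/2$ is fixed and $K\ge\log^2(n+1)$, because the proof shows that $\neff\lesssim D(x_*)$ and in this case $x_*\asymp\log n$.

\section{Validation design}

\stmt{Corollary 2 (The one-half threshold).} Consider designs indexed by $n$ with $K\to\infty$, all $\pi_i\ge\varepsilon$, and no $\pi_i$ in $(1/2-\varepsilon,1/2)$. Then $\Risk=O(n^{-1/2})$ if and only if
\[
\liminf_n n^{-1}\#\{i:\pi_i\ge1/2\}>0.
\]

Reviewing a fraction $\pi<1/2$ of all candidates has the same expected cost as reviewing all candidates of a fraction $\pi$ of the subjects. By \eqref{eq:product}, the second design gives root-$n$ estimation uniformly in $K$. The first does not. Partial review nevertheless has considerable value once a small completely reviewed sample is added.

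\stmt{Corollary 3 (Combining complete and partial review).} Fix $\pi\in(0,1/2)$ and put $\theta=\pi/(1-\pi)$. Suppose that $K\ge\log^2(n+1)$, that $n_1\in\{0,\dots,n\}$ subjects have $\pi_i=1$, and that the others have $\pi_i=\pi$. Then, with constants that also depend on $\pi$,
\[
\Risk\asymp\Big\{n^{\theta}(n_1+1)^{1-\theta}\log\frac{e(n+1)}{n_1+1}\Big\}^{-1/2}.
\]

For example, take $\pi=0.29$, the validation fraction in the experiments of Hait (2026), and $n_1\approx\sqrt n$. Apart from logarithms, partial review alone gives error about $n^{-0.204}$, and the completely reviewed subjects alone give $n^{-0.25}$. Together they give about $n^{-0.352}$.

For $n_1=0$, the order in Corollary 3 lies between the two bounds of Polyanskiy, Suresh and Wu (2017, equation (6)).\footnote{Their lower bound is restated in equation (38) of the January 2021 version of Polyanskiy and Wu (2019) with the logarithm inside the power $\theta$. Our upper bound is compatible with the original statement, but for $\pi<1/3$ it is not compatible with that restatement.}

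\section{Interpretation and extensions}

\subsection{Outcome-dependent and adaptive review}

Suppose each candidate is considered once and is reviewed with a probability in $[\pi_i^-,\pi_i^+]$. This probability may depend on all phase-I records and on earlier reviews. If the decisions are made with independent recorded uniform variables, the reviewed set is nested between those of the independent designs $(\pi_i^-)$ and $(\pi_i^+)$. The procedure can also be replayed from the data of the larger design. Its minimax error therefore lies between the two corresponding values of $\Risk$. In particular, when $K\to\infty$, targeting ambiguous or influential candidates cannot restore root-$n$ estimation while all probabilities stay below a constant less than $1/2$.

\subsection{Unrecorded events}

The weights in Theorem 4 do not use the list of candidates. That theorem therefore also applies when no list exists and each true event of subject $i$ is independently recorded with known sensitivity $\pi_i$. The first recorded event is then a delayed or missing measurement of $T$. The lower bound carries over because less is observed.

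\subsection{Spacing of candidates}

The lower bounds do not rely on tied event times. Those in Theorems 2--4 remain valid when successive candidates must be at least $1/\{4K\log(n+2)\}$ apart. This follows from the last statement of Lemma A.1, whose condition is checked for each construction.

\section{Discussion}

With observed risk sets, a positive validation fraction costs only a constant factor in precision. With hidden risk sets, the cost depends jointly on the number of candidates and on how review is spread across subjects. The one-dimensional minimization defining $\neff$ measures this cost before any record is reviewed.

These are worst-case results. A correct model for dependence among labels, or surrogates of known quality, can permit faster rates. We assume known review probabilities and error-free adjudication, and we do not derive limiting distributions or treat designs that return to previously skipped candidates. Theorem 1 has no logarithmic loss, but the explicit formula in Theorem 2 leaves a factor $\sqrt{\log(e\,\neff)}$ undetermined in general.

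\appendix
\numberwithin{equation}{section}
\section{Full mathematical proofs}

For a signed measure $\xi$ and a probability measure $\nu$ on $\{0,1\}^K$, write, with $0/0=0$,
\[
\chi^2_\pi(\xi;\nu)=E_\pi\sum_{y\in\{0,1\}^A}\frac{\xi_A(y)^2}{\nu_A(y)},\qquad
\En(\xi,\nu)^2=\|\xi\|_1^2+\sum_{i=1}^n\chi^2_{\pi_i}(\xi;\nu).
\]
By Cauchy--Schwarz, $\chi_\pi^2(\xi;\nu)\ge E_\pi\|\xi_A\|_1^2$. Both sides are multiplicative under products of measures.

\subsection{Proof of Proposition 1}

\begin{proof}
Write $r=r(\psi)$. Let $|g(V)|\le1$. Since the full data are identically distributed, the first term of \eqref{eq:program} bounds the squared bias of $\sum_ig(V_i)Z_i(t)$, and the second bounds its variance. Thus
\begin{equation}\label{eq:mse}
E\Big[\sum_ig(V_i)Z_i(t)-E\{g(V)I(T>t)\}\Big]^2\le r^2\qquad\text{for each }t.
\end{equation}
By (A2)--(A3), $F$ is Lipschitz, so $Y(t)=I(C\ge t)I(T>t)$ almost surely. Expand $e^{\beta^\top X}$ in monomials of $X$. The suprema over $\|\beta\|\le1$ of the absolute coefficients sum to at most $e^d$. Apply \eqref{eq:mse} to each monomial and use $s^{(0)}\ge e^{-\sqrt d}/C_0$. This gives
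\begin{equation}\label{eq:xhat}
E\sup_\beta\|\widehat X(t,\beta)-\bar X(t,\beta)\|^2\lesssim r^2\qquad\text{for each }t.
\end{equation}
Also, for $t<t'$,
\begin{equation}\label{eq:bv}
\sup_\beta\|\bar X(t,\beta)-\bar X(t',\beta)\|\lesssim\Pr(t\le U<t').
\end{equation}

Let $\Psi(\beta)=E\{XN(1)\}-\int_0^1\bar X(t,\beta)\,dF(t)$ and $\epsilon_j=\widehat F(\tau_j)-F(\tau_j)$. Suppressing $\beta$,
\begin{align*}
U_n-\Psi={}&\Big[\sum_iX_i\{n^{-1}-Z_i(1)\}-E\{XN(1)\}\Big]
-\sum_j\int_{\tau_{j-1}}^{\tau_j}\{\bar X(\tau_j)-\bar X(t)\}\,dF(t)\\
&-\sum_j\bar X(\tau_j)(\epsilon_j-\epsilon_{j-1})
-\sum_j\{\widehat X(\tau_j)-\bar X(\tau_j)\}\{\widehat F(\tau_j)-\widehat F(\tau_{j-1})\}.
\end{align*}
We bound the expected supremum over $\beta$ of each term. The first is $O(r+n^{-1/2})=O(r)$ by \eqref{eq:mse}. The second is $O(1/L)$ by \eqref{eq:bv} and the Lipschitz property. The third is $O(r)$ by summation by parts, \eqref{eq:mse} and \eqref{eq:bv}. In the fourth, each increment of $\widehat F$ has $L_2$ norm $O(1/L+r)=O(r)$, so Cauchy--Schwarz and \eqref{eq:xhat} give $O(Lr^2)=O(r)$. Hence $E\sup_\beta\|U_n-\Psi\|\lesssim r$.

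By (A2), $\Psi(\beta_0)=0$, and $-\partial\Psi/\partial\beta^\top=\int v(t,\beta)\,dF(t)$. The matrix $v(t,\beta)$ is the covariance of $X$ under the at-risk law tilted by $e^{\beta^\top X}$. The density of that law relative to the one at $\beta_0$ is at least $e^{-4\sqrt d}$. Therefore $-\partial\Psi/\partial\beta^\top\succeq e^{-4\sqrt d}I_0$ on the unit ball, and
\[
\|\widehat\beta_\psi-\beta_0\|\lesssim\|\Psi(\widehat\beta_\psi)\|\le2\sup_\beta\|U_n-\Psi\|.\qedhere
\]
\end{proof}

\subsection{Auxiliary lemma for Theorem 1: embedding in the Cox model}

\stmt{Lemma A.1.} If $\xi$ has total mass zero and $\xi(0)>0$, then $\Risk\gtrsim\xi(0)/\En(\xi,\nu)$ for every $\nu$. Call $\xi$ \emph{monotone} if $\xi(z_1=\dots=z_k=0)$ is nondecreasing in $k=0,\dots,K$. For monotone $\xi$, the bound holds with candidates at least $1/\{4K\log(n+2)\}$ apart.

\begin{proof}
We may assume that $\En(\xi,\nu)$ is finite and rescale it to one. Then $\delta=\xi(0)\le1/2$.

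\emph{Step 1: two label distributions.} Put
\[
Q_0=(1-\|\xi\|_1/2)\nu+\xi^+,\qquad Q_1=(1-\|\xi\|_1/2)\nu+\xi^-.
\]
These probability measures dominate $\nu/2$ and differ by $\xi$. After review with probability $\pi_i$, their squared Hellinger distance $\sum(\sqrt{q_0}-\sqrt{q_1})^2$ is at most $\chi^2_{\pi_i}(\xi;\nu)/2$. These distances sum to at most $1/2$.

Let $q_{ak}$ be the $Q_a$-probability that the first true label is at position $k$, and put $\delta_k=q_{1k}-q_{0k}$. Then $\sum\delta_k=\delta$ and $\sum|\delta_k|\le1$. Monotonicity means that all $\delta_k\ge0$.

\emph{Step 2: two proportional hazards.} Define
\[
\ell=\frac1{2\log(n+2)},\qquad\eta=\frac{\ell\delta}{2K\sum|\delta_k|},\qquad u(t)=\frac1{24}\min\{1,e^{(t-1/2)/\ell}\}\quad(t\in\mathbb R),
\]
and $g(t)=\delta^{-1}\sum_k\delta_ku(t-k\eta)$. Since $0\le u(t)-u(t-s)\le u(t)s/\ell$ for $s\ge0$, we have $|g-u|\le u/2$.

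Let $b=\delta/2$ and $\Phi(y)=\{(1-y)-(1-y)^{1+b}\}/b$. On $[0,1/4]$ we have $1/2\le\Phi'\le1$. Since $2\int_0^1g\le1/8$, the equation $\Phi(F_0(t))=2\int_0^tg$ defines $F_0:[0,1]\to[0,1/4]$, with derivative $f_0\in[u,6u]$. Set $f_1=f_0+\delta g$ and $F_1(t)=\int_0^tf_1$. Then
\[
1-F_1=1-F_0-b\Phi(F_0)=(1-F_0)^{1+b}.
\]

\emph{Step 3: two laws for a record.} Take $C=1$ and no auxiliary variables. Under law $a\in\{0,1\}$, a record is of one of three types.
\begin{enumerate}
\item With subdensity $u(s)$, $0<s<1$, it has candidates at $s+k\eta$, $k\le K$, with labels drawn from $Q_a$. Candidates after time $1$ are deleted.
\item With subdensity $f_a(t)-\sum_kq_{ak}u(t-k\eta)I(t>k\eta)$, $0<t<1$, it has a single true candidate at $t$. This subdensity is nonnegative because $u$ is nondecreasing and $f_a\ge u$.
\item Otherwise it has no candidate.
\end{enumerate}
The first two types have total probability less than $1/2$, and $T$ has subdensity exactly $f_a$.

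Let $X$ be uniform on $\{0,1\}^d$. Under the first hypothesis every record follows law $0$. Under the second, a record follows law $a$ when the first coordinate of $X$ equals $a$. Both satisfy (A2) with $\lambda_0=f_0/(1-F_0)\le1/3$, and their coefficients are $0$ and $(\log(1+b),0,\dots,0)$. Under each tilted at-risk law, the coordinates of $X$ are independent with odds in $[1,5/4]$. Also $1/48\le F(1)\le1/2$. Hence the eigenvalues of $I_0$ are at least $(20/81)/48>1/200$, and (A3) holds.

\emph{Step 4: testing.} The two type-2 subdensities differ by $\sum_k\delta_ku(t-k\eta)I(t\le k\eta)$. Its $L_1$ norm is at most $\int_{-\infty}^0u\le1/(48n)$. Making them equal, and adjusting type 3, changes the law of the sample by at most $1/48$ in total variation. The remaining difference is in the labels of type-1 records, which have probability at most $1/24$. Even if the type, $s$, and the reviewed labels of deleted candidates are revealed, the squared Hellinger distance between the samples is at most $1/48$. The total variation distance between the hypotheses is thus at most $1/48+48^{-1/2}<1/2$. Le Cam's two-point bound gives $\Risk\ge\log(1+b)/4\gtrsim\delta$.

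For monotone $\xi$, the spacing is $\eta=\ell/(2K)$, as claimed.
\end{proof}

Take $\xi$ with mass $1$ at $0$ and mass $-1$ at $(1,0,\dots,0)$, and let $\nu=|\xi|/2$. This $\xi$ is monotone and $\En^2\le4(n+1)$. Hence, for every design,
\begin{equation}\label{eq:rootn}
\Risk\gtrsim n^{-1/2}.
\end{equation}

\subsection{Proof of Theorem 1}

\begin{proof}
Proposition 1 gives the upper bound. For the lower bound, we claim that
\[
r_*^2=\inf_\psi\max_{\|\xi\|_1\le2,\ \nu}\Big[2\sum_z\xi(z)\Big\{I(z=0)-\sum_iE\psi_i(z^{R_i})\Big\}-\|\xi\|_1^2+\sum_z\nu(z)\sum_iE\psi_i(z^{R_i})^2\Big].
\]
Indeed, the inner maximum is $r(\psi)^2$ if the largest absolute bias is at most $2$. Otherwise it is at least $4>r_*^2$.

The bracket is continuous, convex in $\psi$, and concave in $(\xi,\nu)$, which ranges over a compact convex set. The minimax theorem allows us to minimize over $\psi$ first, and that infimum is $2\xi(0)-\En(\xi,\nu)^2$. Some pair therefore satisfies $2\xi(0)=r_*^2+\En^2\ge2r_*\En$. After rescaling,
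\begin{equation}\label{eq:dual}
\En(\xi,\nu)=1,\qquad\xi(0)\ge r_*.
\end{equation}

Let $s$ be the total mass of $\xi$. Each of the $n+1$ terms of $\En^2$ is at least $s^2$, so $|s|\le n^{-1/2}$. The measure $\xi'=\xi-s\nu$ has total mass zero, $\|\xi'\|_1\le2\|\xi\|_1$, and $\chi^2_\pi(\xi';\nu)=\chi_\pi^2(\xi;\nu)-s^2$. Thus $\En(\xi',\nu)\le2$, and Lemma A.1 gives $\Risk\gtrsim r_*-n^{-1/2}$. Adding \eqref{eq:rootn} completes the proof.
\end{proof}

\subsection{Preliminary identities for the arcsine mixture}

Let $\vartheta$ be a uniform angle and put $p=\sin^2(\vartheta/2)$, so that $p\sim\mathrm{Beta}(1/2,1/2)$. Given $\vartheta$, let $\zeta_1,\dots,\zeta_K$ be independent Bernoulli$(p)$ variables, with partial sums $S_M$. The functions $e_0=1$ and $e_j=\sqrt2\cos(j\vartheta)$ are the orthonormal polynomials in $p$. Define
\[
a_j(M)=E\{\cos(j\vartheta)(1-p)^M\}=4^{-M}\binom{2M}{M+j},\qquad
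\sigma_j(M)^2=\frac{a_j(M)}{a_0(M)}=\prod_{l=0}^{j-1}\frac{M-l}{M+l+1}.
\]
Both vanish for $j>M$. The sequence $a_0(M)$ is decreasing and has order $(M+1)^{-1/2}$. For $M\le K$, put $\gamma_j(M)=\sigma_j(M)/\sigma_j(K)$ if $j\le M$, and $\gamma_j(M)=0$ otherwise.

The conditional moment $E(p^j\mid S_M)$ is a polynomial of degree $j$ in $S_M$ with leading coefficient $1/\{(M+1)\cdots(M+j)\}$. The coefficient of $p^j$ in $E(S_M^j\mid p)$ is $M(M-1)\cdots(M-j+1)$. So the self-adjoint operator $f\mapsto E\{E(f\mid S_M)\mid p\}$ is triangular on polynomials, and has eigenfunctions $e_j$ with eigenvalues $\sigma_j(M)^2$. Consequently
\begin{equation}\label{eq:svd}
E(e_j\mid S_M)=\sigma_j(M)h_j^M(S_M),\qquad E\{h^M_j(S_M)\mid p\}=\sigma_j(M)e_j\qquad(j\le M),
\end{equation}
where $h_0^M,\dots,h_M^M$ are the orthonormal (Hahn) polynomials of $S_M$. For $j>M$, $E(e_j\mid S_M)=0$. We need four consequences.

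First, evaluation at $S_M=0$ gives $|h_j^M(0)|\le\sqrt2\sigma_j(M)$. Second, $\Pr(S_M=s)=a_0(s)a_0(M-s)\gtrsim1/(M+1)$, so $h_j^M(s)^2\lesssim M+1$. Third, sufficiency of $S_K$ gives $E\{h_j^M(S_M)h_l^K(S_K)\}=E\{h_j^M(S_M)e_l\}/\sigma_l(K)$, and hence
\begin{equation}\label{eq:intertwine}
E\{h_j^M(S_M)\mid S_K\}=\gamma_j(M)h_j^K(S_K).
\end{equation}
Fourth, multiplication by $S_M$ is tridiagonal in this basis, with
\begin{equation}\label{eq:jacobi}
E\{S_M(h_j^M)^2\}=\frac M2,\qquad E(S_Mh_j^Mh_{j+1}^M)=-\frac14\sqrt{(M-j)(M+j+1)}\quad(1\le j<M).
\end{equation}
The first value follows from the symmetry $S_M\mapsto M-S_M$. The second is the ratio of the leading coefficients of $h_j^M$ and $h_{j+1}^M$. It follows from \eqref{eq:svd}, because the corresponding ratio for $e_j$ and $e_{j+1}$ is $-1/4$.

Finally, $J_\pi$ is continuous on $[0,1]$ and bounded by $\log(4/\pi)$. Near zero it is even and analytic, with $J_\pi''(0)=2/\pi$. Therefore
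\begin{equation}\label{eq:taylor}
J_\pi(\mu)=\mu^2/\pi+O(\mu^4)\qquad\text{uniformly for }\mu\in[0,1],\ \pi\in[\varepsilon,1].
\end{equation}

\stmt{Lemma A.2.} For $0\le m\le K$, let $w_m(\pi)=E\{\sigma_m(M)^2\}/\sigma_m(K)^4$, where $M\sim\mathrm{Bin}(K,\pi)$. Then
\[
(K+1)^{-2}\lesssim w_m(\pi)e^{-K\Gamma_\pi(m/K)}\lesssim1.
\]
The left inequality holds for all $\pi\in(0,1]$ with an absolute constant, and the right one for $\pi\ge\varepsilon$.

\begin{proof}
Let $W$ be the position after $K$ steps of the walk in Section 4.1, and let $P_\pi=\Pr(W=m)$. Then $P_\pi=Ea_m(M)$. Since $a_0(K)\le a_0(M)\le1$,
\[
a_0(K)^2P_\pi/P_1^2\le w_m(\pi)\le a_0(K)P_\pi/P_1^2.
\]
Put $\mu=m/K$. Exponential tilting to mean step $\mu$ gives $P_\pi=e^{-KJ_\pi(\mu)}P_\pi^*$, where $P^*_\pi$ is the tilted probability of $W=m$. For $m=K$, take $P_\pi^*=1$.

The polynomial $\pi/4+(1-\pi/2)s+\pi s^2/4$ has negative real roots. Thus, under any tilt, $W+K$ is a sum of $2K$ independent Bernoulli variables. If such a sum has an integer mean, that mean is its mode (Darroch, 1964). Its largest point probability has order $(1+\mathrm{variance})^{-1/2}$, by Fourier inversion and Chebyshev's inequality.

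In particular, $1/(2K+1)\le P_\pi^*\le1$, which gives the left inequality. For $\pi\ge\varepsilon$, a tilted step has variance between $\max(\mu,\pi/2)-\mu^2$ and $1-\mu^2$, hence of order $1-\mu$. So $P_\pi^*\asymp P_1^*\asymp(1+K-m)^{-1/2}$, and $a_0(K)P_\pi^*/(P_1^*)^2\lesssim1$.
\end{proof}

\subsection{Proof of Proposition 2}

\begin{proof}
We first prove the inequality with a polynomial loss. Averaging $\xi$ over coordinate permutations preserves $\xi(0)$ and, by convexity, does not increase $E_\pi\|\xi_A\|_1^2$. So assume that $\xi$ is exchangeable.

Let $\widehat\xi_j=\sum_z\xi(z)h_j^K(z_1+\dots+z_K)$. Orthogonal expansion gives $\xi(0)=a_0(K)\sum_j\widehat\xi_jh_j^K(0)$. Hence some $m$ satisfies
\[
|\widehat\xi_m|\,\sigma_m(K)\ge|\xi(0)|/\{\sqrt2(K+1)\}.
\]
If $|A|=M\ge m$, then by \eqref{eq:intertwine} the integral of $h_m^M(\sum_{k\in A}z_k)$ against $\xi_A$ equals $\gamma_m(M)\widehat\xi_m$. The bound on $h_m^M$ gives $\|\xi_A\|_1^2\gtrsim\gamma_m(M)^2\widehat\xi_m^2/(K+1)$. Average over $A$ and apply Lemma A.2. For an absolute constant $c>0$,
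\[
E_\pi\|\xi_A\|_1^2\ge c(K+1)^{-5}\xi(0)^2e^{K\Gamma_\pi(m/K)}\qquad\text{for all }\pi\in(0,1],
\]
where $m$ does not depend on $\pi$.

We remove the loss by the standard tensor-power argument. Apply the last inequality to $\xi^{\otimes L}$ on $\{0,1\}^{KL}$ and take $L$th roots. There is $\mu_L\in[0,1]$ such that
\[
E_\pi\|\xi_A\|_1^2\ge\{c(KL+1)^{-5}\}^{1/L}\xi(0)^2e^{K\Gamma_\pi(\mu_L)}\qquad\text{for all }\pi\in(0,1].
\]
Let $L\to\infty$ along a subsequence on which $\mu_L$ converges, and use continuity of $\Gamma_\pi$.
\end{proof}

\subsection{Auxiliary lemma for Theorem 2: a least favorable perturbation}

\stmt{Lemma A.3.} For each integer $m$ with $\sqrt{K/2}\le m\le K$, there are a monotone $\xi$ of total mass zero and a probability measure $\nu$ such that
\[
\xi(0)\gtrsim\sigma_m(K)\sqrt K/m,\qquad\chi_\pi^2(\xi;\nu)\lesssim\sigma_m(K)^2w_m(\pi)\quad\text{for all }\pi\in[\varepsilon,1].
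\]

\begin{proof}
\emph{Step 1: construction.} Let $L=\max\{1,\lfloor K/(4m)\rfloor\}$. Then $K/(8m)\le L\le K/m$ and $L^2\le2K$. Put
\[
\phi_j=(1-|j-m-L+1|/L)_+.
\]
These weights sum to $L$ and are supported on $m\le j\le m+2L-2$. If $L=1$, the support is $\{m\}$. If $L\ge2$, it lies in $[m,2m]$ and $m\le K/8$. On that range $\sigma_{j+1}(K)^2/\sigma_j(K)^2\ge1-5m/K\ge3/8$. Since $Lm\le K$, in both cases $\sigma_j(K)\asymp\sigma_m(K)$ on the support.

In the arcsine mixture, set $g=\sum_j\phi_je_j/\sigma_j(K)$ and $\omega=1/(1+L^2p)$. Note that $E\omega=(1+L^2)^{-1/2}$. Define
\[
\xi(z)=E\{gI(\zeta=z)\},\qquad\nu(z)=E\{\omega I(\zeta=z)\}/E\omega.
\]
Then
\[
\xi(z_1=\dots=z_k=0)=\sqrt2\sum_j\phi_ja_j(k)/\sigma_j(K).
\]
At $k=0$ this is zero. For $j\le k<K$ we have $a_j(k+1)/a_j(k)=(k+1)(k+1/2)/\{(k+1)^2-j^2\}\ge1$, because $j^2\ge K/2$. So $\xi$ is monotone. At $k=K$ we obtain
\[
\xi(0)=\sqrt2a_0(K)\sum_j\phi_j\sigma_j(K)\gtrsim K^{-1/2}L\sigma_m(K)\gtrsim\sigma_m(K)\sqrt K/m.
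\]

\emph{Step 2: a fixed reviewed set.} Let $|A|=M$. Relative to the arcsine mixture, $\xi_A$ has density $g_M=\sum_ju_jh_j^M(S_M)$, where $u_j=\phi_j\gamma_j(M)\ge0$. This vanishes for $M<m$, so assume $M\ge m$. By Jensen's inequality, $\nu_A$ has density at least $L/(1+L^2\bar p)$, where $\bar p=E(p\mid S_M)=(S_M+1/2)/(M+1)$. Hence
\begin{equation}\label{eq:chiA}
\sum_y\frac{\xi_A(y)^2}{\nu_A(y)}\le L^{-1}\sum_ju_j^2+L\,E(\bar p\,g_M^2).
\end{equation}
Use \eqref{eq:jacobi}, the inequality $\sqrt{(M-j)(M+j+1)}\ge M-j^2/M$, and $j\le2m$ on the support. This gives
\begin{equation}\label{eq:dirichlet}
E(S_Mg_M^2)\le\frac M4\sum_j(u_{j+1}-u_j)^2+\frac{2m^2}M\sum_ju_j^2.
\end{equation}

Write $\gamma=\gamma_m(M)$ and $q=(K+1)/(M+1)\ge1$. The product formula for $\sigma_j$ shows that
\[
0\le\gamma_j(M)-\gamma_{j+1}(M)\le\gamma_j(M)\frac{2j+1}{M+j+1}.
\]
Together with $|\phi_{j+1}-\phi_j|\le1/L$ and $m\le K/L$, this yields $|u_{j+1}-u_j|\lesssim\gamma q/L$. Thus
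\[
\sum_ju_j^2\lesssim L\gamma^2,\qquad\sum_j(u_{j+1}-u_j)^2\lesssim\gamma^2q^2/L.
\]
Also $m^2/M^2+1/M\lesssim q^2/L^2$. It follows from \eqref{eq:dirichlet} that $E(\bar p\,g_M^2)\lesssim\gamma^2q^2/L$. The left side of \eqref{eq:chiA} is therefore $O(\gamma^2q^2)$.

\emph{Step 3: averaging.} Let $M\sim\mathrm{Bin}(K,\pi)$. As functions of $M$, $\gamma^2$ is nondecreasing and $q^2$ is decreasing. Chebyshev's association inequality gives $E(\gamma^2q^2)\le E\gamma^2\,Eq^2$. Here $E\gamma^2=\sigma_m(K)^2w_m(\pi)$, and
\[
Eq^2\le2(K+1)^2E\frac1{(M+1)(M+2)}\le\frac2{\pi^2}\le\frac2{\varepsilon^2}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem 2 and Corollary 1}

\begin{proof}
Apply Proposition 2 to the measure in \eqref{eq:dual}. For the resulting $\mu$,
\[
1=\En(\xi,\nu)^2\ge\sum_{i=0}^nE_{\pi_i}\|\xi_A\|_1^2\ge r_*^2D_K(\mu)\ge r_*^2\neff.
\]
With Proposition 1, this proves the upper bounds.

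For the lower bound, fix $\mu\in[0,1]$ and let $m=\lfloor K\mu\rfloor$. If $m^2<K/2$, then $K\mu^2\le3$. By \eqref{eq:taylor}, $D_K(\mu)\gtrsim n$, and \eqref{eq:rootn} suffices.

Otherwise take $\xi$ and $\nu$ from Lemma A.3. Since $\|\xi\|_1^2\le\chi_1^2(\xi;\nu)$, Lemmas A.1 and A.2 give
\[
\Risk\gtrsim\Big\{\frac{m^2}K\sum_{i=0}^nw_m(\pi_i)\Big\}^{-1/2}\gtrsim\{K\mu^2D_K(m/K)\}^{-1/2}.
\]
By \eqref{eq:tilt}, $J_\pi'\le J_1'+\log c_\pi$, so $\Gamma_\pi'\ge-\log(2/\varepsilon)$. Hence $D_K(m/K)\le(2/\varepsilon)D_K(\mu)$, which proves the middle inequality of \eqref{eq:main}. At a minimizer of $D_K$ we have $\neff\ge e^{KJ_1(\mu)}\ge e^{K\mu^2}$, which proves the first inequality.

For Corollary 1, note that $D_K(\mu)$ is within a factor of two of $\max\{e^{KJ_1(\mu)},ne^{K\Gamma_\pi(\mu)}\}$, and that $J_1$ and $\Gamma_\pi$ are bounded on $[0,1]$.
\end{proof}

\subsection{Proof of Theorem 3}

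\begin{proof}
Put $\rho=(1-\pi)/\pi$ and $c=4\pi(1-\pi)$. The product weights have $r(\psi)^2=1/(nc^K)\le(\rho c)^{-K}\le1$, so Proposition 1 gives the upper bound.

For the lower bound, write a measure on $\{0,1\}$ as the pair of its masses, and take
\[
\xi=(1,-1)\otimes(1,\,2\pi-1)^{\otimes(K-1)},\qquad\nu=|\xi|/\|\xi\|_1.
\]
This $\xi$ has total mass zero, and $\xi(z_1=\dots=z_k=0)=(2\pi)^{K-k}$ for $k\ge1$. It is therefore monotone, with $\xi(0)=1$. The first coordinate contributes a factor $4\pi$ to $\chi^2_\pi$. Each other coordinate contributes $\pi(2-2\pi)^2+(1-\pi)(2\pi)^2=c$. Also $\|\xi\|_1^2=4(\rho c)^{K-1}$. Since $\rho^K\le n$,
\[
\En^2=4c^{K-1}(\rho^{K-1}+n\pi)\le12\pi nc^{K-1}\le6nc^K.
\]
Now apply Lemma A.1.
\end{proof}

\subsection{Auxiliary lemma for Theorem 4: cancellation in Laguerre integrals}

Let $\Lag_k(x)=e^{-x/2}\sum_{j=0}^k\binom kj(-x)^j/j!$ and $y_k=4k+2$. These Laguerre functions satisfy
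\[
\int_0^\infty e^{-x/2}\Lag_k(x)\,dx=I(k=0),\qquad\Lag_k''=\frac{x-y_k}{4x}\Lag_k-\frac{\Lag_k'}x.
\]
We also use the classical bounds
\begin{equation}\label{eq:envelope}
|\Lag_k(x)|\le1,\qquad|\Lag_k(x)|\lesssim(x|x-y_k|)^{-1/4},
\end{equation}
valid for all $k\ge0$ and $x>0$ with an absolute constant (Askey and Wainger, 1965; Thangavelu, 1993, Lemma 1.5.3). If $S\sim\mathrm{Bin}(k,\pi)$, then $E\binom Sj=\pi^j\binom kj$, and so
\begin{equation}\label{eq:thin}
E\Lag_S(x/\pi)=e^{(b-1/2)x}\Lag_k(x),\qquad b=1-\frac1{2\pi}.
\end{equation}

\stmt{Lemma A.4.} Let $a\ge1$ and $\eta>0$. If $G\in C^2[0,\infty)$ and $|G|+|G'|+|G''|\le e^{-\eta|x-a|}$, then
\[
\sup_k\Big|\int_0^\infty G''\Lag_k\Big|\le C_\eta a^{-1/2},
\]
where $C_\eta$ depends only on $\eta$.

\begin{proof}
Multiply $G$ by a smooth cutoff that equals one on $[3a/4,3a/2]$ and is supported in $[a/2,2a]$. Because $|\Lag_k|\le1$, this changes the integral by an amount exponentially small in $a$. So assume that $G$ is supported in $[a/2,2a]$.

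If $y_k\ge4a$, then \eqref{eq:envelope} gives $|\Lag_k|\lesssim a^{-1/2}$ on the support, which suffices. If $y_k<4a$, integration by parts and the differential equation give
\[
\int G''\Lag_k=\int G\,\frac{x-y_k}{4x}\,\Lag_k+\int(G/x)'\Lag_k.
\]
By \eqref{eq:envelope}, the first integrand is bounded by a constant times $|G|\,|x-y_k|^{3/4}x^{-5/4}\lesssim|G|a^{-1/2}$. The second integral is $O(1/a)$.
\end{proof}

\subsection{Proof of Theorem 4}

\begin{proof}
Since $e^{x_*}\le D(x_*)\le D(0)=n+1$, we have $x_*^2\le K$. For $\mu=\sqrt{x_*/K}\le1$, equation \eqref{eq:taylor} gives $K\Gamma_{\pi_i}(\mu)=(2-1/\pi_i)x_*+O(1)$. Thus $D_K(\mu)\asymp D(x_*)$, and Theorem 2 gives the lower bound.

For the upper bound, put $a=x_*$ and $b_i=1-1/(2\pi_i)$ for $i=0,\dots,n$. Then $|b_i|\asymp1$. Let $I_+$ and $I_-$ contain the indices with $b_i>0$ and $b_i<0$, and put $D_\pm=\sum_{i\in I_\pm}e^{2b_ia}$. If $a<1$, then $D'(a)\ge0$ implies $|I_+|\gtrsim n$. In that case \eqref{eq:product} and $r_*\le1$ give $r_*\lesssim n^{-1/2}$, as required.

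Now let $a\ge1$. Then $D'(a)=0$, so $D_+\asymp D_-\asymp D(a)$. Set $\alpha_i=e^{2b_ia}/D_\pm$ for $i\in I_\pm$. Fix a smooth function that equals zero on $(-\infty,0]$ and one on $[1,\infty)$, and let $H$ be its translate by $a$. With $\mathcal D_i=(1-b_i^{-1}d/dx)^2$, define
\[
G_i=\frac{\alpha_ie^{-b_ix}}{b_i^2}\sum_{j\in I_-}\alpha_j\mathcal D_jH\quad(i\in I_+),\qquad
G_j=\frac{\alpha_je^{-b_jx}}{b_j^2}\sum_{i\in I_+}\alpha_i\mathcal D_i(1-H)\quad(j\in I_-).
\]
For any smooth $f$ we have $(e^{-b_ix}f)''=b_i^2e^{-b_ix}\mathcal D_if$. Therefore
\begin{equation}\label{eq:partition}
\sum_{i=0}^ne^{b_ix}G_i''(x)=\sum_{i\in I_+}\sum_{j\in I_-}\alpha_i\alpha_j\mathcal D_i\mathcal D_j\{H+(1-H)\}=1.
\end{equation}

For a record with $s$ confirmed events, take
\[
\psi_i(s)=\int_0^\infty G_i''(x)\Lag_s(x/\pi_i)\,dx,\qquad i=0,\dots,n.
\]
If $z$ has $k$ true labels, then \eqref{eq:thin} and \eqref{eq:partition} show that
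\[
\psi_0(k)+\sum_{i=1}^nE\psi_i(z^{R_i})=\int_0^\infty e^{-x/2}\Lag_k(x)\,dx=I(k=0).
\]
So the bias of $(\psi_1,\dots,\psi_n)$ is $-\psi_0(k)$, and $r(\psi)^2\le\sum_{i=0}^n\|\psi_i\|_\infty^2$.

Each $G_i$ and its first two derivatives are bounded by a constant times $\alpha_ie^{-b_ia}e^{-\varepsilon|x-a|}$. After the substitution $x=\pi_iy$, Lemma A.4 gives $\|\psi_i\|_\infty\lesssim\alpha_ie^{-b_ia}a^{-1/2}$. Hence
\[
r(\psi)^2\lesssim\frac1a\Big(\frac1{D_+}+\frac1{D_-}\Big)\asymp\frac1{aD(a)}.
\]
Proposition 1 completes the proof; if $r(\psi)>1$, use the zero weights instead.
\end{proof}

\subsection{Proof of Corollaries 2 and 3}

\begin{proof}
Sufficiency in Corollary 2 follows from \eqref{eq:product}. For necessity, suppose $n_+=\#\{i:\pi_i\ge1/2\}=o(n)$ along a subsequence. Fix $x>0$ and take $\mu=\sqrt{x/K}$. Once $K\ge x^2$, equation \eqref{eq:taylor} gives
\[
D_K(\mu)\lesssim(n_++1)e^x+ne^{-4\varepsilon x}.
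\]
By Theorem 2, $\liminf\sqrt n\,\Risk\gtrsim e^{2\varepsilon x}/\sqrt{1+x}$ along the subsequence. Since $x$ is arbitrary, $\sqrt n\,\Risk\to\infty$ there.

In Corollary 3, $D(x)=(n_1+1)e^x+(n-n_1)e^{(1-1/\theta)x}$. Its minimizer over $x\ge0$ is $x_*=\theta\log\{(n+1)/(n_1+1)\}+O(1)$, and $D(x_*)\asymp n^\theta(n_1+1)^{1-\theta}$. Apply Theorem 4.
\end{proof}

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Askey, R. and Wainger, S. (1965). Mean convergence of expansions in Laguerre and Hermite series. \emph{Amer. J. Math.} 87.
\item Cook, T. D. and Kosorok, M. R. (2004). Analysis of time-to-event data with incomplete event adjudication. \emph{J. Amer. Statist. Assoc.} 99.
\item Cox, D. R. (1972). Regression models and life-tables. \emph{J. Roy. Statist. Soc. B} 34.
\item Darroch, J. N. (1964). On the distribution of the number of successes in independent trials. \emph{Ann. Math. Statist.} 35.
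\item De, A., O'Donnell, R. and Servedio, R. (2017). Sharp bounds for population recovery. arXiv:1703.01474.
\item Diaconis, P., Khare, K. and Saloff-Coste, L. (2008). Gibbs sampling, exponential families and orthogonal polynomials. \emph{Statist. Sci.} 23.
\item Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. \emph{Ann. Statist.} 19.
\item Dvir, Z., Rao, A., Wigderson, A. and Yehudayoff, A. (2012). Restriction access. \emph{Proc. ITCS}.
\item Giganti, M. J. et al. (2020). Accounting for dependent errors in predictors and time-to-event outcomes using electronic health records, validation samples and multiple imputation. \emph{Ann. Appl. Statist.} 14.
\item Good, I. J. and Toulmin, G. H. (1956). The number of new species, and the increase in population coverage, when a sample is increased. \emph{Biometrika} 43.
\item Hait, S. (2026). Orthogonal validation-augmented Cox regression with internally validated failure indicators. arXiv:2608.28839.
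\item Juditsky, A. and Nemirovski, A. (2009). Nonparametric estimation by convex programming. \emph{Ann. Statist.} 37.
\item Lee, J. and Kennedy, E. H. (2026). Minimax rates for learning smooth populations of parameters. arXiv:2610.04135.
\item Liu, C. and Wang, Q. (2010). Semiparametric estimation for regression coefficients in the Cox model with failure indicators missing at random. \emph{Statist. Sinica} 20.
\item Moitra, A. and Saks, M. (2013). A polynomial time algorithm for lossy population recovery. \emph{Proc. FOCS}.
\item Oh, E. J., Shepherd, B. E., Lumley, T. and Shaw, P. A. (2021). Raking and regression calibration: methods to address bias from correlated covariate and time-to-event error. \emph{Statist. Med.} 40.
\item Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. arXiv:1702.05574.
\item Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
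\item Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{J. Amer. Statist. Assoc.} 89.
\item Snapinn, S. M. (1998). Survival analysis with uncertain endpoints. \emph{Biometrics} 54.
\item Thangavelu, S. (1993). \emph{Lectures on Hermite and Laguerre Expansions}. Princeton University Press.
\end{list}

\end{document}
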